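# Trajectory Planning Among Jointly Gaussian Obstacles Without Risk Allocation: Finite-Sample Guarantees Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trajectory planning among polyhedral obstacles whose face coefficients are jointly Gaussian with unknown moments. Lefkopoulos and Kamgarpour select one face per obstacle and time step, divide the risk among the selected faces, and tighten each constraint separately. The division can waste almost the whole risk budget, even with unlimited data. We show that it can be omitted. After the sample covariance is multiplied by an explicit scalar, every plan that satisfies the joint constraint on the selected faces is safe with high confidence. This holds for every covariance matrix, even with far fewer samples than uncertain coefficients. For risk levels up to $1/4$, at most a fraction $\gamma$ of the budget is lost with a number of samples that is quadratic in $1/\gamma$, linear in the state dimension, and polylogarithmic in the horizon, the number of faces and the inverse risk. At fixed confidence, no planner improves on this order in the worst case. For the exact collision probability, without face selection, we prove a similar result with an additional, vanishing clearance.

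*Keywords:* Trajectory planning; joint chance constraints; Gaussian comparison inequalities; sample complexity.

## 1 Introduction

A vehicle that plans around other agents must bound the probability of colliding at any time during its maneuver. Errors in predicting those agents are strongly correlated: a car that is ahead of its forecast now will probably still be ahead of it one step later. A planner that ignores this pays for the same risk many times. The correlations must, however, be learned from recorded scenes, and one scene may contain more uncertain coefficients than there are scenes in the data.

For known Gaussian moments, Blackmore et al. [5] and Jha et al. [6] divide the risk among single constraints by Boole's inequality. Lefkopoulos and Kamgarpour [1] treat estimated moments. For $N$ steps and $N_o$ obstacles, their main theorem states that a tightened mixed-integer cone program is safe with confidence $1-2\beta NN_o$. It also states that the solution converges to that of the known-moment program in which each selected face receives risk $\epsilon/(NN_o)$. Ren et al. [2,3] refine the tightening and extend it to Gaussian mixtures with labelled samples. Priore and Oishi [4] give a related method for Gaussian disturbances. All of these methods divide the risk, and the resulting loss does not vanish as data accumulate.

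The scenario approach [7] and hold-out validation [8] handle the joint constraint directly, but need at least order $1/\epsilon$ samples. Confidence regions for the full moments or distribution [9,10] need a number of samples that grows polynomially with the total number of coefficients.

Gaussian comparison bounds from high-dimensional statistics depend only logarithmically on the dimension. An entrywise covariance error $\Delta$ changes the probability of a box in $\mathbb R^K$ by $O(\Delta^{1/2}\log K)$ [11]. The dependence on $\Delta$ is nearly linear if the smallest eigenvalue is bounded below [12], which excludes strongly correlated obstacles. Relative-error bounds [13] and bounds for min-max statistics [14] involve, for general covariances, a fractional power of $\Delta$.

Our starting point is that a polyhedron of Gaussian measure above $1/2$ cannot lose measure when the covariance of every *pair* of its constraints decreases. Pairs can be estimated from few samples. We assume that the faces are jointly Gaussian, whereas [1] assumes this of each face separately. Under this assumption we improve the main theorem of [1] as follows.

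1. We remove the risk allocation. With confidence $1-\beta$, all feasible plans of our program are safe. For $\epsilon\le1/4$, they include every plan whose joint risk on the selected faces is at most $(1-\gamma)\epsilon$, given
$$O\Big(\gamma^{-2}\big(n_x+\log(H/\beta)\big)\log^2(NN_o/\epsilon)\Big)$$
samples. Here $n_x$ is the state dimension and $H$ counts all faces over the horizon (Theorem 1).
2. We remove the face selection as well, at the price of a clearance that decays, up to logarithms, as the inverse fourth root of the sample size (Theorem 2).
3. We show that, for fixed $\beta$ and small $\gamma$, the sample size in item 1 is optimal in the worst case among all planners (Theorem 3).

Section 2 formulates the problem. Section 3 proves the main theorem, Section 4 treats the exact collision probability, and Section 5 gives the lower bound. Section 6 concludes.

### Notation

We write $\phi$ and $\Psi$ for the standard Gaussian density and distribution function. For $h\ge0$, the ratio $\Psi(-h)/\phi(h)$ is decreasing and at least $1/(1+h)$, and $\Psi(-h)\le\frac12e^{-h^2/2}$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. We write $A\preceq_2B$ if all principal submatrices of $B-A$ of order at most two are positive semidefinite. Gaussian vectors may be degenerate, and optimal values are infima.

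## 2 Problem Statement

As in [1], the vehicle starts from a given $x_0\in\mathbb R^{n_x}$ and obeys
$$x_{t+1}=A_tx_t+B_tu_t,\qquad u_t\in\mathcal U,\qquad t=0,\dots,N-1. \tag{1}$$
Put $\boldsymbol x=(x_1,\dots,x_N)$, $\tilde x=[x^\top,1]^\top$ and $n=n_x+1$. At time $t$, obstacle $j\in\{1,\dots,N_o\}$ occupies
$$\mathcal O_j^t=\{x:\ (d_{ij}^t)^\top\tilde x\le0\ \text{ for } i=1,\dots,F_j\},$$
where the vectors $d^t_{ij}\in\mathbb R^n$ are random. Given $\epsilon\in(0,1/2)$, we minimize a cost $J(x_0,\boldsymbol u)$ subject to (1) and
$$\Pr\big(x_t\notin\mathcal O_j^t\ \text{ for all } t,j\big)\ge1-\epsilon. \tag{2}$$
A trajectory that satisfies (2) is *safe*. We index faces by $a=(t,j,i)$ and set
$$H=N\sum_jF_j,\qquad K=NN_o,\qquad L=\log(K/\epsilon),\qquad z=\Psi^{-1}(1-\epsilon).$$

### 2.1 Uncertainty model

**Assumption 1.** The stacked vector $d=(d_a)_a\in\mathbb R^{nH}$ has law $\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succeq0$ unknown. We observe $N_s\ge2n+1$ i.i.d. copies of $d$.

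The linear Gaussian obstacle dynamics of [1, Section 4] produce a law of this form. Faces may be deterministic or perfectly correlated. We denote the moments of $d_a$ by $\mu_a,\Sigma_a$, and the $2n\times2n$ covariance of $(d_a,d_b)$ by $\Sigma_{[ab]}$.

### 2.2 Joint chance constraint formulation

A *selection* $\iota$ is a set containing one face for each pair $(t,j)$. It is what the Big-M binary variables of [1] encode. Define
$$R(\boldsymbol x,\iota;\mu,\Sigma)=1-\Pr_{d\sim\mathcal N(\mu,\Sigma)}\big(d_a^\top\tilde x_t>0\ \text{ for all } a=(t,j,i)\in\iota\big),$$
$$\mathcal F_\epsilon(\mu,\Sigma)=\{(\boldsymbol x,\iota):R(\boldsymbol x,\iota;\mu,\Sigma)\le\epsilon\}. \tag{3}$$
This is the joint chance constraint of [1, Section 2.1] before Boole's inequality is applied. It implies (2). The converse can fail, because the faces are selected before the obstacles are realized; Section 4 addresses that gap.

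Let $J^*(\epsilon)$ be the optimal cost subject to (1) and $(\boldsymbol x,\iota)\in\mathcal F_\epsilon(\mu,\Sigma)$.

### 2.3 Risk allocation

In [1], constraint (3) is replaced by the stronger condition
$$\Pr(d_a^\top\tilde x_t\le0)\le\epsilon/K\qquad\text{for all }a\in\iota, \tag{4}$$
and the data-driven program approximates (4). We approximate (3) instead.

## 3 Joint Moments Robust Approach

An example shows both the cost of (4) and the difficulty of avoiding it.

**Example 1.** A robot on a line must choose a fixed position $x$ with $x>\xi_t$ for $t=1,\dots,N$, where each $\xi_t\sim\mathcal N(0,1)$. If the $\xi_t$ are all equal, then $x=z$ is safe. Condition (4) demands $x\ge\Psi^{-1}(1-\epsilon/N)$ and so uses only $1/N$ of the budget. If the $\xi_t$ are independent, (4) is nearly exact for small $\epsilon$.

The planner must therefore learn the correlations. Yet in the independent case with $N_s\le N$, the sample covariance $\hat\Sigma$ is singular, and $\Sigma\preceq\lambda^2\hat\Sigma$ fails for every $\lambda$.

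### 3.1 Pairwise concentration inequalities

Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and the unbiased sample covariance of $d$. Let $W$ be an $(N_s-1)\times2n$ matrix with independent $\mathcal N(0,1/(N_s-1))$ entries, and let $g\sim\mathcal N(0,I_n/N_s)$. Choose $0<s_-\le1\le s_+$ and $r>0$ such that each of
$$\Pr(\sigma_{\min}(W)<s_-),\qquad\Pr(\sigma_{\max}(W)>s_+),\qquad\Pr(\|g\|>r)$$
is at most $\beta/(3H^2)$. Such numbers exist for every $\beta\in(0,1)$ and $N_s\ge2n+1$.

There is also a closed-form choice. Each extreme singular value of $W$ exceeds its bound $1\pm(\sqrt{2n}+u)/\sqrt{N_s-1}$ with probability at most $e^{-u^2/2}$ [15, Theorem II.13]. Likewise, $\Pr(\|g\|>(\sqrt n+u)/\sqrt{N_s})\le e^{-u^2/2}$. Hence, whenever $\rho<1$, we may take
$$s_\pm=1\pm\rho,\qquad r=\rho,\qquad \rho:=\frac{\sqrt{2n}+\sqrt{2\log(3H^2/\beta)}}{\sqrt{N_s-1}}. \tag{5}$$

**Lemma 1.** *Under Assumption 1, the following event $\mathcal E$ has probability at least $1-\beta$. For all faces $a,b$ and all $v\in\mathbb R^n$,*
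$$s_-^2\Sigma_{[ab]}\preceq\hat\Sigma_{[ab]}\preceq s_+^2\Sigma_{[ab]},\qquad |v^\top(\hat\mu_a-\mu_a)|\le r\sqrt{v^\top\Sigma_av}. \tag{6}$$

*Proof.* Write $\Sigma_{[ab]}=AA^\top$ with $A$ square. By the Wishart law of the sample covariance, $\hat\Sigma_{[ab]}$ is distributed as $AW^\top WA^\top$. Similarly, $\hat\mu_a-\mu_a$ is distributed as $\Sigma_a^{1/2}g$. There are two failure events for each of the $H(H+1)/2$ unordered pairs and one for each face. Each has probability at most $\beta/(3H^2)$, and $H^2+2H\le3H^2$. ∎

### 3.2 Gaussian comparison inequalities

We use two classical results.

* *Slepian's inequality* [16]. If centered Gaussian vectors $X,Y$ have equal variances and $\operatorname{Cov}X\ge\operatorname{Cov}Y$ entrywise, then $\Pr(X\le m)\ge\Pr(Y\le m)$ for every vector $m$.
* *Ehrhard's inequality* [17]. For the standard Gaussian measure $\nu$, convex sets $A,B$ with measures in $(0,1)$, and $\theta\in[0,1]$,
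$$\Psi^{-1}\big(\nu(\theta A+(1-\theta)B)\big)\ge\theta\,\Psi^{-1}(\nu(A))+(1-\theta)\,\Psi^{-1}(\nu(B)).$$

The next lemma is the main step. Equalizing variances with one auxiliary Gaussian variable is a standard device [18, Section 3.3]. Our use of Ehrhard's inequality at the median is in the spirit of Kwapień [19].

**Lemma 2.** *Let $X,Y$ be centered Gaussian vectors in $\mathbb R^K$ with $\operatorname{Cov}X\preceq_2\operatorname{Cov}Y$. If $\Pr(Y<m)>1/2$, then*
$$\Pr(X<m)\ge\Pr(Y<m).$$

*Proof.* Each $Y_a$ is symmetric, so the hypothesis forces $m>0$. Replacing $<m$ by $\le m$ therefore changes neither probability. We may assume that $X$ is not identically zero.

Let $E=\operatorname{Cov}Y-\operatorname{Cov}X$ and $w_a=\sqrt{E_{aa}}$. The hypothesis on pairs gives $E_{ab}\le w_aw_b$. Let $g\sim\mathcal N(0,1)$ be independent of $X$. Then $X+gw$ has the same variances as $Y$, and covariances at least as large. By Slepian's inequality,
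$$\Pr(Y\le m)\le\Pr(X+gw\le m)=\mathbb E\,G(g),\qquad G(s):=\Pr(X\le m-sw).$$

Write $X=V\xi$ with $\xi$ standard Gaussian. The convex sets $A_s=\{\xi:V\xi\le m-sw\}$ satisfy
$$\theta A_s+(1-\theta)A_{s'}\subseteq A_{\theta s+(1-\theta)s'}.$$
Since $V\neq0$, we have $G<1$ everywhere. Since $m>0$, we have $G>0$ near $s=0$. By Ehrhard's inequality, $h=\Psi^{-1}\circ G$ is concave on the interval $\{G>0\}$. It thus has a finite supergradient $c$ at $0$, and $G(s)\le\Psi(h(0)+cs)$ for every real $s$. Consequently,
$$\frac12<\Pr(Y\le m)\le\mathbb E\,\Psi(h(0)+cg)=\Psi\Big(\frac{h(0)}{\sqrt{1+c^2}}\Big).$$
This forces $h(0)>0$. The right side is then at most $\Psi(h(0))=\Pr(X\le m)$. ∎

The next lemma converts an inflation of the covariance into a loss of risk budget. Its proof adapts Nazarov's bound on the Gaussian surface area of a polyhedron [20].

**Lemma 3.** *Let $X$ be a centered Gaussian vector in $\mathbb R^K$, and let $\epsilon\le1/4$ and $\Lambda\ge1$. Put $Q(s)=1-\Pr(sX<m)$. If $Q(1)\le(1-4L\log\Lambda)\epsilon$, then $Q(\Lambda)\le\epsilon$.*

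*Proof.* Again $m>0$. Write $X=V\xi$ and $P_s=\{\xi:sV\xi\le m\}$. This polyhedron has at most $K$ facets. Let facet $k$ have Gaussian surface measure $S_k$, and let its hyperplane lie at distance $h_k$ from the origin. Then $S_k\le\phi(h_k)$. Differentiating the measure of a dilate and applying the divergence theorem gives
$$sQ'(s)=\sum_kh_kS_k.$$

Erect the outward normal half-cylinder over the relative interior of each facet. These cylinders lie outside $P_s$. They are disjoint, because the nearest point in $P_s$ is unique. The $k$-th cylinder has measure
$$S_k\int_0^\infty e^{-uh_k-u^2/2}\,du=S_k\frac{\Psi(-h_k)}{\phi(h_k)}\ge\frac{S_k}{1+h_k}.$$
Hence $\sum_kS_k/(1+h_k)\le Q(s)$.

Put $\omega=\sqrt{2L}>1.6$, and split the facets according to whether $h_k\le\omega$. Since $h\phi(h)$ decreases for $h\ge1$,
$$sQ'(s)\le\omega(1+\omega)Q(s)+K\omega\phi(\omega)=\omega(1+\omega)Q(s)+\frac{\omega\epsilon}{\sqrt{2\pi}}.$$
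While $Q(s)\le\epsilon$, this is at most $(\omega^2+1.4\,\omega)\epsilon\le4L\epsilon$.

Suppose $Q(\Lambda)>\epsilon$, and let $s_0\in[1,\Lambda)$ be the first point with $Q(s_0)=\epsilon$. Integration gives $\epsilon-Q(1)\le4L\epsilon\log s_0<4L\epsilon\log\Lambda$, contrary to the hypothesis. ∎

### 3.3 Robustifying the joint chance constraint

Define
$$\lambda=\frac{1+r/z}{s_-},\qquad\Lambda=\lambda s_++\frac rz.$$
We plan as if the obstacles had law $\mathcal N(\hat\mu,\lambda^2\hat\Sigma)$:
$$\hat J=\inf_{\boldsymbol u,\iota}\ J(x_0,\boldsymbol u)\quad\text{subject to (1) and }(\boldsymbol x,\iota)\in\mathcal F_\epsilon(\hat\mu,\lambda^2\hat\Sigma). \tag{7}$$

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon<1/2$. On the event $\mathcal E$, and hence with probability at least $1-\beta$,*
$$\mathcal F_\epsilon(\mu,\Lambda^2\Sigma)\ \subseteq\ \mathcal F_\epsilon(\hat\mu,\lambda^2\hat\Sigma)\ \subseteq\ \mathcal F_\epsilon(\mu,\Sigma). \tag{8}$$
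*In particular, every feasible trajectory of Problem (7) is safe.*

*Suppose further that $\epsilon\le1/4$, that $\gamma\in(0,1)$, that the constants (5) are used, and that*
$$N_s\ge1+\frac{48^2}{\gamma^2}\Big(n+\log\frac{3H^2}\beta\Big)\log^2\frac{NN_o}\epsilon. \tag{9}$$
*Then, on the same event,*
$$\mathcal F_{(1-\gamma)\epsilon}(\mu,\Sigma)\subseteq\mathcal F_\epsilon(\hat\mu,\lambda^2\hat\Sigma)\qquad\text{and}\qquad J^*(\epsilon)\le\hat J\le J^*\big((1-\gamma)\epsilon\big). \tag{10}$$

*Proof.* Fix samples in $\mathcal E$ and any pair $(\boldsymbol x,\iota)$. Write the vector $(d_a^\top\tilde x_t)_{a\in\iota}$ as $m+X$ under $\mathcal N(\mu,\Sigma)$ and as $\hat m+Y$ under $\mathcal N(\hat\mu,\hat\Sigma)$, with $X,Y$ centered. Let $\sigma_a$ and $\hat\sigma_a$ be the standard deviations of $X_a$ and $Y_a$.

Any linear combination of two coordinates is a linear form in some $(d_a,d_b)$. Thus (6) gives
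$$s_-^2\operatorname{Cov}X\preceq_2\operatorname{Cov}Y\preceq_2s_+^2\operatorname{Cov}X,\qquad|\hat m_a-m_a|\le r\sigma_a. \tag{11}$$
By symmetry, $1-R(\boldsymbol x,\iota;\mu,s^2\Sigma)=\Pr(sX<m)$, and likewise for the estimated moments.

*Second inclusion of (8).* Suppose $\Pr(\lambda Y<\hat m)\ge1-\epsilon$. Each coordinate then satisfies $\hat m_a\ge z\lambda\hat\sigma_a\ge(z+r)\sigma_a$. Therefore
$$m_a\ge\hat m_a-r\sigma_a\ge\frac{z}{z+r}\,\hat m_a=\frac{\hat m_a}{\lambda s_-}.$$
By (11), Lemma 2 applies to $\lambda s_-X$ and $\lambda Y$. It yields
$$\Pr(X<m)\ge\Pr(\lambda s_-X<\hat m)\ge\Pr(\lambda Y<\hat m)\ge1-\epsilon. \tag{12}$$

*First inclusion of (8).* Suppose $\Pr(\Lambda X<m)\ge1-\epsilon$. Then $m_a\ge z\Lambda\sigma_a$, so
$$\hat m_a\ge\Big(1-\frac r{z\Lambda}\Big)m_a=\frac{\lambda s_+}\Lambda\, m_a.$$
Lemma 2, applied to $\Lambda Y/s_+$ and $\Lambda X$, yields
$$\Pr(\lambda Y<\hat m)\ge\Pr(\Lambda Y/s_+<m)\ge\Pr(\Lambda X<m)\ge1-\epsilon.$$

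*Proof of (10).* We have $\rho^2\le4(n+\log(3H^2/\beta))/(N_s-1)$, so (9) gives $\rho\le\gamma/(24L)<1/2$. Since $z>2/3$,
$$\Lambda\le\Big(1+\frac{2\rho}z\Big)\frac{1+\rho}{1-\rho}\le e^{6\rho}.$$
Thus $4L\log\Lambda\le\gamma$, and Lemma 3 gives $\mathcal F_{(1-\gamma)\epsilon}(\mu,\Sigma)\subseteq\mathcal F_\epsilon(\mu,\Lambda^2\Sigma)$. Combining this with (8) and taking infima proves (10). ∎

For a fixed problem, the lost fraction of the budget is $O(N_s^{-1/2})$. Under (4) it can remain $1-1/N$ for every $N_s$.

For instance, take equal $\xi_t$ in Example 1, with $N=N_s=1000$, $\epsilon=0.05$ and $\beta=10^{-3}$. Problem (7) with (5) requires a distance of $\lambda z\approx2.63$ sample standard deviations from the sample mean. Condition (4) requires $3.89$ standard deviations before any allowance for estimation error.

**Remark 1.** The covariance bound in [1] is proved for a fixed direction, although the optimal trajectory depends on the samples. The event $\mathcal E$ covers all trajectories and selections at once.

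If the faces are only marginally Gaussian, the single-face part of (6) still holds with probability at least $1-\beta$. The cone constraints $\hat m_a>(\Psi^{-1}(1-\epsilon/K)+r)\hat\sigma_a/s_-$ then imply (4). This gives a uniform guarantee for a program of the type in [1] under its own distributional assumption.

**Remark 2.** Problem (7) is not in general a mixed-integer cone program, and we make no claim about its running time. It has exactly the form of the known-moment problem. Any conservative method for (3) therefore inherits the safety guarantee, including risk allocations optimized after seeing the data. If the face normals are deterministic, as in [1, Section 4], the constraint is convex for each selection, by log-concavity [21].

**Remark 3.** The safety guarantee extends to mixtures of $k$ jointly Gaussian modes with known weights $\pi_l>2\epsilon$ and at least $2n+1$ labelled samples per mode (compare [2]). Inflate mode $l$ using the risk level $\epsilon/\pi_l$, and impose $\sum_l\pi_l\hat R_l\le\epsilon$ on the resulting risks. Then $\hat R_l\le\epsilon/\pi_l$, so (12) bounds the true risk of each mode by $\hat R_l$. The confidence is at least $1-k\beta$.

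## 4 The Exact Collision Probability

We now dispense with the selection. For $\eta\ge0$, let
$$C_\eta(\boldsymbol x;\mu,\Sigma)=\Pr_{d\sim\mathcal N(\mu,\Sigma)}\Big(\bigvee_{t,j}\bigwedge_i\ d_a^\top\tilde x_t\le\eta\,\|\Sigma_a^{1/2}\tilde x_t\|\Big),\qquad a=(t,j,i).$$
This is the collision probability when every face is moved outward by $\eta$ standard deviations. Constraint (2) is exactly $C_0\le\epsilon$.

We use *Gordon's inequality* [22]. Let $X,Y$ be centered Gaussian vectors with equal variances, whose coordinates are partitioned into groups. Suppose the covariances of $X$ are at most those of $Y$ within groups, and at least those of $Y$ across groups. Then $B(X,\theta)\le B(Y,\theta)$ for every vector $\theta$, where
$$B(X,\theta)=\Pr(\text{in some group, }X_a\le\theta_a\text{ for every }a).$$
Quantitative versions with additive error appear in [14]. We place the error in the clearance instead.

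**Theorem 2.** *Let Assumption 1 hold, and use (5) with $\rho\le1/4$. Let $\epsilon,\gamma\in(0,1/2)$ and $\eta=12\sqrt{\rho\log(H/(\gamma\epsilon))}$. Consider the constraint*
$$C_\eta(\boldsymbol x;\hat\mu,\hat\Sigma)\le(1-\gamma)\epsilon. \tag{13}$$
*On the event $\mathcal E$, every trajectory satisfying (13) is safe, and every trajectory with $C_{2\eta}(\boldsymbol x;\mu,\Sigma)\le(1-2\gamma)\epsilon$ satisfies (13).*

*Proof.* Fix $\boldsymbol x$. Define $m,\hat m,X,Y,\sigma,\hat\sigma$ as before, now over all $H$ faces, grouped by $(t,j)$. Put $\delta=3\rho$ and $\ell=\log(H/(\gamma\epsilon))>1$. By (6), $-\delta\Sigma_{[ab]}\preceq\hat\Sigma_{[ab]}-\Sigma_{[ab]}\preceq\delta\Sigma_{[ab]}$. Hence
$$|\operatorname{Cov}(X_a,X_b)-\operatorname{Cov}(Y_a,Y_b)|\le\delta\sigma_a\sigma_b. \tag{14}$$

Take standard Gaussian variables $g,g_a,g_{tj}$, independent of each other and of $X,Y$. Define
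$$U_a=\sqrt\delta\,\sigma_ag+\big(\delta\sigma_a^2+\operatorname{Var}Y_a-\operatorname{Var}X_a\big)^{1/2}g_a,\qquad V_a=\sqrt{2\delta}\,\sigma_ag_{tj}.$$
The vectors $X+U$ and $Y+V$ have equal variances. For $a\ne b$, adding $U$ raises the covariance by $\delta\sigma_a\sigma_b$. Adding $V$ raises it by $2\delta\sigma_a\sigma_b$ within a group and leaves it unchanged across groups. By (14), Gordon's inequality applies to $X+U$ and $Y+V$.

We have $\operatorname{Var}U_a\le3\delta\sigma_a^2$. By a union bound, each of the events $\{U\le\sqrt{6\delta\ell}\,\sigma\}$ and $\{V\ge-\sqrt{4\delta\ell}\,\sigma\}$ fails with probability at most $\gamma\epsilon/2$. Since $\sqrt{6\delta\ell}+\sqrt{4\delta\ell}\le8\sqrt{\rho\ell}$, we obtain, for every $\theta$,
$$B(X,\theta)\le B\big(Y,\theta+8\sqrt{\rho\ell}\,\sigma\big)+\gamma\epsilon. \tag{15}$$
Only (14) was used, so (15) also holds with $X$ and $Y$ exchanged and the same $\sigma$.

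Finally, we have $|\hat m_a-m_a|\le\rho\sigma_a$, $\ 8\sqrt{\rho\ell}+\rho\le\frac34\eta$, and $\frac34\sigma\le\hat\sigma\le\frac54\sigma$. Apply (15) at $\theta=-m$, and its exchanged version at $\theta=-\hat m+\eta\hat\sigma$. This gives
$$C_0(\boldsymbol x;\mu,\Sigma)\le C_\eta(\boldsymbol x;\hat\mu,\hat\Sigma)+\gamma\epsilon\le C_{2\eta}(\boldsymbol x;\mu,\Sigma)+2\gamma\epsilon,$$
which proves both claims. ∎

**Remark 4.** A prescribed clearance $\eta\le1$ is reached with $O\big(\eta^{-4}(n+\log(H/\beta))\log^2(H/(\gamma\epsilon))\big)$ samples. Moreover, $C_\eta\downarrow C_0$ as $\eta\downarrow0$. Taking $\gamma=1/N_s$, any fixed trajectory with collision probability below $\epsilon$ satisfies (13) on $\mathcal E$ once $N_s$ is large enough.

## 5 Optimality of the Sample Size

A *planner* is any measurable, possibly randomized, map from the samples to an admissible input sequence. It *succeeds* if its trajectory is safe and costs at most $J^*((1-\gamma)\epsilon)$. It need not select faces or estimate moments.

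**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $N,p\ge1$ and $M\ge64$ be integers, and let $\epsilon\le1/4$ and $0<\gamma\le1/100$. There is a problem with horizon $N$, convex $J$ and $\mathcal U$, $n_x=p+2$, $N_o=p+M$ and $F_j\le3$, such that any planner that succeeds with probability at least $1/2$ under every Gaussian law needs*
$$N_s\ge c\,\gamma^{-2}(p+\log M)\log^2(N/\epsilon).$$

For $p\le M=N$ and fixed $\beta\le1/2$, this matches (9) up to a constant factor. The proof uses only laws for which $J^*((1-\gamma)\epsilon)$ is finite.

*Proof.* Define $q$, $\zeta$ and $\tau$ by
$$1-(1-q)^N=(1-\gamma)\epsilon,\qquad\Psi(-\zeta)=q,\qquad\tau=16\gamma/\zeta^2.$$
Since $q\le1/4$, we have $\zeta^2>0.45$ and $\tau<1/2$.

The function $4\zeta^2+\log\Psi(-\zeta)$ is positive at $\zeta=\Psi^{-1}(3/4)$ and increasing beyond that point. Also $q\le-\log(1-\epsilon)/N\le4\epsilon/(3N)$. Hence
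$$\zeta^2\ge\tfrac14\log(1/q)\ge\tfrac18\log(N/\epsilon). \tag{16}$$

*The instance.* Write the state as $x=(v,y,h)\in\mathbb R^p\times\mathbb R\times\mathbb R$. Let $x_{t+1}=u_t$, $\ \mathcal U=\mathbb R^p\times[0,M]\times\mathbb R$ and $J=\max_{1\le t\le N}h_t$. At time $t$ there are $p$ deterministic obstacles $\{|v_i|\le1\}$ and $M$ random obstacles
$$\{j-1\le y\le j,\ \ h\le\xi_{tj}^\top v\},\qquad j=1,\dots,M.$$
The vectors $\xi_{tj}$ are independent centered Gaussians. For each $t$ there is a hidden pair $(j_t,\theta_t)\in\{1,\dots,M\}\times\{\pm1\}^p$, and
$$\operatorname{Cov}\xi_{tj}=\frac1p\Big(I_p-\mathbf 1_{\{j=j_t\}}\frac\tau p\,\theta_t\theta_t^\top\Big).$$

Put $h^*=\zeta\sqrt{1-\tau}$. For any $\kappa>1$, consider $x_t=(\kappa\theta_t,\ j_t-\frac12,\ \kappa h^*)$. Select the random face of obstacle $j_t$, and a deterministic separating face of every other obstacle. The joint risk is then $(1-\gamma)\epsilon$. Letting $\kappa\downarrow1$ gives $J^*((1-\gamma)\epsilon)\le h^*$.

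*Success requires finding the hidden pairs.* For a planned trajectory, let $\hat\jmath_t$ be the least $j\in\{1,\dots,M\}$ with $y_t\in[j-1,j]$. Call $t$ a *hit* if
$$\hat\jmath_t=j_t,\qquad v_t\ne0,\qquad(\theta_t^\top v_t)^2\ge p\|v_t\|^2/2.$$

A successful trajectory has $h_t\le h^*$ and $\|v_t\|^2>p$ for every $t$. The variance of $\xi_{t\hat\jmath_t}^\top v_t$ is thus at least $1-\tau$, and at least $1-\tau/2$ if $t$ is not a hit. The collision probability at time $t$ is therefore at least $q$. If $t$ is not a hit, it is at least
$$\Psi\Big(-\zeta\sqrt{\tfrac{1-\tau}{1-\tau/2}}\Big)\ge q\,e^{\tau\zeta^2/4}\ge(1+4\gamma)q,$$
because $\Psi(-u)/\phi(u)$ is decreasing in $u$.

Let $f(u)=-\log(1-u)$, which is convex with $f(0)=0$. Collisions at different times are independent. If there were at most $N/2$ hits, the total collision probability $C_0$ would satisfy
$$f(C_0)\ge(1+2\gamma)Nf(q)=(1+2\gamma)f\big((1-\gamma)\epsilon\big)>f(\epsilon).$$
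The last step uses $f(\epsilon)-f((1-\gamma)\epsilon)\le\frac43\gamma\epsilon<2\gamma f((1-\gamma)\epsilon)$. This contradicts safety, so success requires more than $N/2$ hits.

*Information bound.* Draw the hidden pairs independently and uniformly. Let $P$ be the joint law of the pairs, the samples and the output. The expected number of hits is at least $N/4$, so some time $t$ is a hit with probability at least $1/4$.

Let $P'$ be the same law, except that the samples for this time $t$ are generated with $\tau=0$. Then
$$\mathrm{KL}(P\,\|\,P')=\tfrac12N_s\big(-\tau-\log(1-\tau)\big)\le\tfrac12N_s\tau^2.$$
Under $P'$, the output is independent of $(j_t,\theta_t)$. Hoeffding's inequality gives $P'(t\text{ is a hit})\le2e^{-p/4}/M$.

Fano's inequality, in the form $\mathrm{KL}(P\|P')\ge P(A)\log(1/P'(A))-\log2$ for any event $A$, now yields
$$\tfrac12N_s\tau^2\ge\tfrac14\log M+\tfrac1{16}p-\tfrac54\log2\ge\tfrac1{24}(p+\log M),$$
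where we used $M\ge64$. Substituting $\tau=16\gamma/\zeta^2$ and applying (16) completes the proof. ∎

## 6 Conclusion

For jointly Gaussian obstacles, finite-sample safety does not require risk allocation. A scalar inflation of the sample covariance, calibrated on pairs of faces, protects the joint constraint on the selected faces for all trajectories at once. The sample size needed to recover nearly the whole risk budget is polylogarithmic in the horizon, and optimal in the worst case at fixed confidence. For the exact collision probability, we obtained a clearance of order $N_s^{-1/4}$ up to logarithms. We do not know whether that exponent can be improved while keeping the dependence on the horizon polylogarithmic.
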